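# AdaBoost as a Local Search: Sparse Mistakes and Convergence to the Maximum Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many training examples each weak classifier may misclassify before AdaBoost can fail to maximize the margin. The answer is two. If every weak classifier makes at most $k\ge2$ mistakes, we show that AdaBoost's asymptotic margin $\mu$ and the maximum margin $\rho>0$ satisfy $1-\mu\le\frac k2(1-\rho)$, and that equality occurs for every $k$. We assume neither that AdaBoost cycles nor that it avoids ties.

The factor $k/2$ comes from a combinatorial quotient that is defined for every input matrix. We prove that this quotient gives AdaBoost's exact worst case on any class of matrices closed under three elementary operations. This characterizes the closed classes on which AdaBoost always maximizes the margin, much as matroids characterize the success of the greedy algorithm. We also characterize the closed classes on which the whole margin vector always converges to its lexicographic maximum, and we show that the rate is then $O(1/t)$.

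**Keywords:** boosting, AdaBoost, margins, fractional packing, local search

## 1. Introduction

AdaBoost (Freund and Schapire, 1997) builds a weighted vote of weak classifiers. It keeps a distribution on the training examples, selects a classifier with small weighted error, and moves weight onto that classifier's mistakes. We study the "optimal" case, in which the selected classifier has the smallest weighted error, and we assume that some vote classifies the training set correctly.

The quality of the vote is commonly measured by its margin (Schapire et al., 1998). If $\rho$ is the largest possible margin, Rätsch and Warmuth (2005) showed that AdaBoost asymptotically reaches at least
$$\Upsilon(\rho)=-\ln(1-\rho^2)\Big/\ln\frac{1+\rho}{1-\rho}.$$
Rudin et al. (2007) showed that this is tight when the weak learner need not be optimal. Margins close to $\rho$ can be obtained by changing the step size (Rätsch and Warmuth, 2005; Telgarsky, 2013).

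Less is known about when the unmodified algorithm reaches $\rho$. Rudin et al. (2004) studied its weights as a dynamical system. They found stable cycles that give the maximum margin, a stable cycle that does not, and sufficient conditions for a cycle to be of the first kind. Such conditions cannot be checked before the trajectory is known, and Wang (2026) has shown that the trajectory need not approach a cycle at all. Belanich and Ortiz (2012) study convergence of the margins under a no-ties condition, which is also a condition on the trajectory.

Two examples of Rudin et al. (2004) suggest a condition on the input. In their successful $m\times m$ family, each weak classifier misclassifies *one* example. In their $8\times8$ counterexample, each misclassifies at most *three*. What happens with two mistakes? How much can AdaBoost lose with $k$?

We show that with two mistakes AdaBoost always converges to the maximum margin. With $k$ mistakes, its asymptotic margin $\mu$ satisfies $1-\mu\le\frac k2(1-\rho)$, and the constant is exact for every $k$. This can be much stronger than the general bound: for $k=3$ and $\rho=0.99$ it gives $\mu\ge0.985$, whereas $\Upsilon(\rho)\approx0.74$.

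Our approach does not follow the trajectory. Maximizing the margin amounts to fractionally packing the classifiers' sets of mistakes. When a set $S$ of examples is much heavier than the rest, AdaBoost never selects a classifier whose mistakes on $S$ strictly contain those of another. In this sense it is a local search, and its margin is controlled by how unequal the remaining classifiers can be.

We measure that inequality by a quotient $q(\mathbf M)$ of the input matrix, and prove that $1-\mu\le q(\mathbf M)(1-\rho)$. Conversely, from any $\mathbf M$ we build a matrix on which AdaBoost loses exactly the factor $q(\mathbf M)$. Under a slight strengthening of the condition $q(\mathbf M)=1$, AdaBoost also maximizes the second smallest margin, then the third, and so on. This lexicographic maximum is known to be the limit of regularized minimizers of the exponential loss (Rosset et al., 2004), and of multiplicative weights with vanishing steps (Abernethy et al., 2024). AdaBoost's steps do not vanish.

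These results have relatives in combinatorial optimization. The ratio $k/2$ also arises, as a limit, for local search in integral set packing (Hurkens and Schrijver, 1989). Our quotient is modeled on the rank quotient for the greedy algorithm (Korte and Hausmann, 1978), which equals one exactly for matroids (see Edmonds, 1971). For spanning trees and unit steps, convergence to the lexicographic optimum is Thorup's (2007) theorem on greedy tree packing.

Section 2 fixes notation, and Section 3 gives the two facts about the dynamics that we need. Sections 4 and 5 prove the $k/2$ bound and its sharpness. Section 6 treats arbitrary matrices, Section 7 the whole margin vector, and Section 8 the converse.

## 2. Notation and the Packing Problem Behind AdaBoost

Let $(\mathbf x_i,y_i)$, $i\in V=\{1,\dots,m\}$, be the training examples and $h_1,\dots,h_n$ the weak classifiers. The input is the $\pm1$ matrix $\mathbf M$ with $M_{ij}=y_ih_j(\mathbf x_i)$. We describe it by the *mistake sets*
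$$E_j=\{i:M_{ij}=-1\},$$
which we always assume to be nonempty. For a vector $\mathbf p$ we write $\mathbf p(E)=\sum_{i\in E}p_i$.

A combined classifier is a probability vector $\boldsymbol\lambda$ on the columns. The *load* of example $i$ is $\ell_i=\sum_{j:\,i\in E_j}\lambda_j$, and its margin is $(\mathbf M\boldsymbol\lambda)_i=1-2\ell_i$. The margin of $\boldsymbol\lambda$ is the smallest of these. The maximum margin is therefore $\rho=1-2/\nu$, where $\nu$ is the fractional packing number of the mistake sets. By linear programming duality,
$$\nu=\max\Big\{\sum_j a_j:\ \mathbf a\ge0,\ \sum_{j:\,i\in E_j}a_j\le1\ \ \forall i\Big\}=\min\big\{\mathbf p(V):\ \mathbf p\ge0,\ \mathbf p(E_j)\ge1\ \ \forall j\big\}.\tag{1}$$
Whenever we run AdaBoost we assume $\rho>0$, so that $2<\nu\le m$.

> **Initialize** $\boldsymbol\lambda_1=\mathbf 0$ and a distribution $\mathbf d_1$ with positive entries. **For** $t=1,2,\dots$:
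>
> 1. Choose $j_t\in\operatorname{argmin}_j\mathbf d_t(E_j)$, and let $\varepsilon_t=\mathbf d_t(E_{j_t})$.
> 2. Let $s_t=\ln\frac{1-\varepsilon_t}{\varepsilon_t}$ and $\boldsymbol\lambda_{t+1}=\boldsymbol\lambda_t+\frac12s_t\mathbf e_{j_t}$.
> 3. Obtain $\mathbf d_{t+1}$ by dividing the weights in $E_{j_t}$ by $2\varepsilon_t$ and the others by $2(1-\varepsilon_t)$.

*Figure 1: AdaBoost in the optimal case.*

A *run* is any execution of Figure 1, with any $\mathbf d_1$ and any resolution of ties. Put $z_t=\ln(2(1-\varepsilon_t))$ and
$$\Lambda_t=\sum_{\tau<t}s_\tau,\qquad L_{t,i}=\sum_{\tau<t:\ i\in E_{j_\tau}}s_\tau,\qquad Z_t=\sum_{\tau<t}z_\tau .$$
For $t\ge2$, AdaBoost's normalized classifier has load vector $\boldsymbol\ell_t=\mathbf L_t/\Lambda_t$ and margin $\mu_t=1-2\max_i\ell_{t,i}$. Step 3 gives
$$\ln d_{t,i}=\ln d_{1,i}+L_{t,i}-Z_t.\tag{2}$$
Since $\mathbf d_t/\varepsilon_t$ is feasible for the minimum in (1), we have $\varepsilon_t\le1/\nu$. Hence
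$$0<z_t<\ln2,\qquad s_t\ge\ln\frac{1+\rho}{1-\rho}\ge2\rho,\qquad\Lambda_{t+1}\ge2\rho t.\tag{3}$$
Constants in $O(\cdot)$ may depend on $\mathbf M$ and $\mathbf d_1$.

We do not require the columns to be closed under negation. Suppose that all $|E_j|\le k$ and $\nu>k$, which is exactly when our $k/2$ bound promises a positive margin. By (1), each $E_j$ is then disjoint from some other mistake set. Its complement thus contains a mistake set, so adding the negated columns changes neither $\rho$ nor AdaBoost's weights and margins.

## 3. Two Properties of the Iterated Map

The first property is that the steps are bounded. A bound of this kind appears in Belanich and Ortiz (2012); we need one that does not depend on $n$. Let
$$\delta=\min_id_{1,i},\qquad D=\ln(2^mm/\delta).$$
For uniform $\mathbf d_1$ we have $D\le2m$.

**Lemma 1** *At every iteration $\varepsilon_t\ge2^{-m}\delta$. Consequently $s_t\le D$, each $\ln d_{t,i}$ changes by at most $D$ per iteration, and every $E_j$ contains an example with $\ln d_{t,i}\ge-D$.*

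**Proof** No weight is more than halved in one iteration, so $\varepsilon_{t+1}\ge\varepsilon_t/2$. As $\varepsilon_1\ge\delta$, this settles $t\le m$.

Let $t>m$, and let $i_\tau$ be a heaviest example of $E_{j_\tau}$ at iteration $\tau$. Then $d_{\tau+1,i_\tau}\ge1/(2m)$. There are $a<b$ in $\{t-m,\dots,t\}$ with $i_a=i_b$. Thus $\varepsilon_b\ge d_{b,i_a}\ge2^{-(b-a)}/m$, and
$$\varepsilon_t\ge2^{-(t-a)}/m\ge2^{-m}\delta.$$
The remaining statements follow from Figure 1 and $\mathbf d_t(E_j)\ge\varepsilon_t$. ■

The second property is the local search rule. Call classifier $j$ *undominated on* $S\subseteq V$ if there is no $j'$ with $E_{j'}\cap S\subsetneq E_j\cap S$.

**Lemma 2** *Let $S$ be nonempty. If $d_{t,i}\ge m\,d_{t,i'}$ for all $i\in S$ and $i'\notin S$, then $j_t$ is undominated on $S$.*

**Proof** Each example of $S$ outweighs all of $V\setminus S$. So $E_j\cap S\subsetneq E_{j_t}\cap S$ would imply $\mathbf d_t(E_j)<\mathbf d_t(E_{j_t})$. ■

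## 4. Weak Classifiers with at Most $k$ Misclassified Examples

Call $S\subseteq V$ a *cover* if it meets every mistake set. A *$q$-pricing* of a cover $S$ is a vector $\mathbf p\ge0$, vanishing off $S$, such that
$$1\le\mathbf p(E_j)\le q\quad\text{for every $j$ undominated on $S$.}$$
The pricing is *positive* if $p_i>0$ throughout $S$. Every set $E_j\cap S$ contains one that comes from an undominated classifier. So by (1), every pricing satisfies
$$\mathbf p(E_j)\ge1\ \text{ for all } j,\qquad\mathbf p(S)\ge\nu.\tag{4}$$

Let $S^\circ$ be the set of $i\in S$ such that $E_j\cap S=\{i\}$ for some $j$. For graphs, the following pricing is a half-integral vertex cover of the familiar kind (Nemhauser and Trotter, 1975).

**Lemma 3** *If $k\ge2$ and all $|E_j|\le k$, then $\mathbf p=\frac12(\mathbf 1_S+\mathbf 1_{S^\circ})$ is a positive $\frac k2$-pricing of the cover $S$.*

**Proof** Let $j$ be undominated on $S$. If $E_j$ contains some $i\in S^\circ$, then $E_j\cap S=\{i\}$ and its price is $1$. Otherwise $E_j\cap S$ has between $2$ and $k$ elements, each of price $\frac12$. ■

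To see how this will be used, imagine that AdaBoost cycles and that $S$ is its set of support vectors. These share the largest load $\theta$ (Rudin et al., 2004, Theorem 4). Each selected classifier has price at most $k/2$, so $\theta\nu\le\theta\,\mathbf p(S)\le k/2$, which is our bound. In general the set of heavy examples may change forever, and the proof must pay for the changes.

**Theorem 4** *Suppose that every weak classifier misclassifies at most $k$ examples, where $k\ge2$. For every run and every $T\ge1$,*
$$1-\mu_{T+1}\le(1-\rho)\left(\frac k2+\frac{3m^{3/2}D}{\rho\sqrt T}\right).$$
*In particular, for $k=2$, AdaBoost always converges to the maximum margin.*

**Proof** Write $\xi_{t,i}=\ln d_{t,i}\le0$. Fix a threshold $H\ge3D$, and let $S_t=\{i:\xi_{t,i}>-H\}$. By the last part of Lemma 1, $S_t$ is a cover, and $\xi_{t,i}\ge-D$ for all $i\in S_t^\circ$. Therefore
$$\Psi_t:=\sum_{i\in V}\max(\xi_{t,i},-H)+\sum_{i\in S_t^\circ}\xi_{t,i}\ \in\ [-m(H+D),\,0].$$

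Call iteration $t$ *clear* if no $\xi_{t,i}$ lies in $[-H-D,-H+D]$. In that case $S_{t+1}=S_t$. Also, $j_t$ is undominated on $S_t$ by Lemma 2, since $e^{2D}\ge m$. With the pricing $\mathbf p$ of Lemma 3, (2) and (4) give
$$\Psi_{t+1}-\Psi_t=2s_t\,\mathbf p(E_{j_t})-2z_t\,\mathbf p(S_t)\le ks_t-2\nu z_t.$$

If $t$ is not clear, the first sum in $\Psi_t$ grows by at most $ks_t$ and the second by at most $mD$. Since $2\nu z_t\le2m\ln2\le mD$,
$$\Psi_{t+1}-\Psi_t\le ks_t-2\nu z_t+2mD.$$

Now let $N=\lceil\sqrt{mT}\,\rceil$ and consider $H=3D,6D,\dots,3ND$. The corresponding intervals are disjoint, so each iteration fails to be clear for at most $m$ of these thresholds. For some threshold, at most $mT/N$ of the first $T$ iterations are not clear. Summing over $t\le T$ for that threshold gives
$$2\nu Z_{T+1}\le k\Lambda_{T+1}+4mND+\frac{2m^2DT}{N}\le k\Lambda_{T+1}+10mD\sqrt{mT}.$$
By (2), $L_{T+1,i}\le Z_{T+1}+D$. Hence
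$$2\nu\max_iL_{T+1,i}\le k\Lambda_{T+1}+12mD\sqrt{mT}.$$
Divide by $\nu\Lambda_{T+1}$, and use (3) and $2/\nu=1-\rho$. ■

Grove and Schuurmans (1998) asked whether AdaBoost is a slow solver of linear programs. On graphs it is. For instance, let the mistake sets be the edges of a bipartite graph with matching number $\nu\ge3$. Then $\rho\ge1/3$ and $\nu\le m/2$. From uniform weights, Theorem 4 gives $\nu=\lceil2/(1-\mu_{T+1})\rceil$ for all $T\ge81m^7$.

## 5. AdaBoost Can Lose the Full Factor $k/2$

Let $k\ge3$, and choose $K\ge2$ with $1+2^{\lfloor K/2\rfloor}\ge k$. The first $2K$ mistake sets are the disjoint *blocks*
$$C_v=\{(v,1),\dots,(v,k)\},\qquad v=1,\dots,2K.$$
They are followed by $kK$ *rungs*, one for each $v\le K$ and $i\le k$. The rung consists of $(v,i)$, $(v+K,i)$, and $k-2$ extra examples that lie in no other mistake set. Every classifier makes exactly $k$ mistakes, and no example is misclassified by more than two classifiers.

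**Theorem 5** *For this matrix, $\rho=1-2/(kK)$. From uniform weights, with ties resolved by smallest index, AdaBoost's margin converges to $1-1/K$. Thus $1-\mu_t\to\frac k2(1-\rho)$.*

**Proof** The rungs are disjoint, and putting $\frac12$ on each example of each block is feasible for the minimum in (1). Hence $\nu=kK$.

We use unnormalized weights, initially all $1$. An iteration rescales the selected set so that its total equals the total of all other examples. Let $R=2K$, let $e$ be the number of extra examples, and define
$$w_1=\dots=w_R=k,\qquad w_{t+R}=e+w_{t+1}+\dots+w_{t+R-1}.$$
Read block indices modulo $R$. We claim that at iteration $t$, block $C_v$ has total $w_v$ for $t\le v<t+R$, and that $C_t$ is selected. Selecting $C_t$ produces the stated totals at iteration $t+1$, so only the selection needs checking.

For $t\le R$, every mistake set has weight at least $k$. The block $C_t$ has weight exactly $k$, and the earlier blocks have more. So $C_t$ is selected.

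For $t>R$, the sequence is strictly increasing and $w_{t+2}\ge w_{t+1}+w_t>2w_t$. Every other block is heavier than $C_t$. A rung meets $C_v$ and $C_{v+K}$ for some $t\le v<t+K$, so its weight is at least
$$\frac{w_t+w_{t+K}}k>\frac{1+2^{\lfloor K/2\rfloor}}k\,w_t\ge w_t.$$
This proves the claim.

Only $2K$ classifiers are ever used, so some load is at least $1/(2K)$, and $1-\mu_t\ge1/K$. Theorem 4 gives the matching upper bound in the limit. ■

For $k=3$ and $K=2$, the matrix is $18\times10$, with $\rho=2/3$ and limiting margin $1/2$. The ratio $(1-\mu)/(1-\rho)$ is $3/2$, compared with $16/15$ in the $8\times8$ example of Rudin et al. (2004). Ties occur only in the first $2K$ iterations, and Section 8 gives examples without any.

## 6. Generalization to Arbitrary Matrices

Define the *quotient* $q(\mathbf M)$ to be the least $q$ such that every cover has a $q$-pricing. It is the largest value among finitely many linear programs, and it makes no reference to a run of AdaBoost. Lemma 3 says that $q(\mathbf M)\le k/2$ when there are at most $k$ mistakes per classifier.

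The potential $\Psi_t$ relied on the special form of the prices in Lemma 3. In general, the pricings of different covers are unrelated. The next lemma combines them: if a weighted average of the leading coordinates cannot grow while they are far ahead of the rest, then no coordinate can escape upward. It is in the spirit of Robinson's (1951) induction for fictitious play and the perceptron boundedness theorem of Block and Levin (1970).

**Lemma 6** *Let $W$ be a finite set, let $\mathbf X_t\in\mathbb R^W$ have bounded increments, and let $B,G\ge0$. Suppose that for each nonempty $S\subseteq W$ there are a probability vector $\boldsymbol\pi^S$ with support exactly $S$ and a sequence $\psi_S(t)$ such that:*

1. *$|\psi_S(t)-\boldsymbol\pi^S\cdot\mathbf X_t|\le B$ for all $t$.*
2. *$\psi_S(t+1)\le\psi_S(t)$ whenever $X_{t,i}-X_{t,i'}\ge G$ for all $i\in S$ and $i'\in W\setminus S$.*

*Then $\sup_t\max_iX_{t,i}<\infty$.*

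The proof is in Appendix A.

**Theorem 7** *For every matrix with $\rho>0$ and every run,*
$$\limsup_{t\to\infty}\,(1-\mu_t)\le q(\mathbf M)(1-\rho).$$
*If every cover has a positive $q$-pricing, then $1-\mu_t\le q(1-\rho)+O(1/t)$.*

**Proof** We prove the second statement first. Let $W=V$ and $X_{t,i}=L_{t,i}-(q/\nu)\Lambda_t$. The increments are bounded by Lemma 1.

For a cover $S$ with positive $q$-pricing $\mathbf p$, let $\boldsymbol\pi^S=\mathbf p/\mathbf p(S)$. For any other nonempty $S$, let $\boldsymbol\pi^S$ be uniform on $S$. In both cases $\boldsymbol\pi^S(E_j)\le q/\nu$ whenever $j$ is undominated on $S$. For a cover this follows from (4). Otherwise some mistake set misses $S$, and then so does every undominated one.

Put $\psi_S(t)=\boldsymbol\pi^S\cdot\mathbf X_t$ and $G=\ln(m/\delta)$. If $S$ leads the other coordinates by $G$, then (2) and Lemma 2 show that $j_t$ is undominated on $S$. Hence
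$$\psi_S(t+1)-\psi_S(t)=s_t\big(\boldsymbol\pi^S(E_{j_t})-q/\nu\big)\le0.$$
Lemma 6 gives $L_{t,i}\le(q/\nu)\Lambda_t+O(1)$, and (3) gives the second statement.

Adding $\eta>0$ to every price on $S$ turns a $q$-pricing into a positive $(q+m\eta)$-pricing. Letting $\eta\to0$ proves the first statement. ■

In particular, the error term in Theorem 4 can be replaced by $O(1/t)$ for each fixed matrix, although the constant from Lemma 6 is not polynomial in $m$.

## 7. Level Matrices, Support Vectors and the Whole Margin Vector

Call $\mathbf M$ *level* if $q(\mathbf M)=1$. This means that on each cover, some distribution gives all undominated classifiers the same nonzero error. By Theorem 7, AdaBoost maximizes the margin on every level matrix with $\rho>0$. Call $\mathbf M$ *strictly level* if every cover has a positive $1$-pricing.

The *lexicographic maximum* is the attainable margin vector whose smallest entry is as large as possible, then its second smallest, and so on. It exists and is unique, because the attainable vectors form a compact convex set (Abernethy et al., 2024, Theorem 2).

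**Theorem 8** *Let $\mathbf M$ be strictly level, with $\rho>0$. In every run:*

- *The vector of margins of all the examples converges to the lexicographic maximum, with error $O(1/t)$.*
- *If example $i$ has margin exactly $\rho$ under every maximum margin classifier, then $d_{t,i}$ stays bounded away from zero. All other weights tend to zero exponentially fast.*

The proof is in Appendix B. Thus for these matrices the support vectors of Rudin et al. (2004) exist without any assumption of cycling, and they do not depend on the run.

The condition is not confined to classifiers with few mistakes. Recall that a family $\mathcal F$ of sets is a *delta-matroid* (Bouchet, 1987) if, for all $A,A'\in\mathcal F$ and $i\in A\triangle A'$, there is $i'\in A\triangle A'$, possibly equal to $i$, with $A\triangle\{i,i'\}\in\mathcal F$. The bases of any matroid are an example. Write $A_j=\{i:h_j(\mathbf x_i)=1\}$.

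**Theorem 9** *The matrix $\mathbf M$ is strictly level in each of the following cases.*

1. *Every weak classifier makes at most two mistakes.*
2. *The examples can be ordered so that every mistake set is an interval.*
3. *The sets $A_j$ form a delta-matroid, and the labels are arbitrary.*

**Proof** Case 1 is Lemma 3.

Case 2 is essentially Roberts's (1969) theorem that proper interval graphs are unit interval graphs. Number a cover $S$ as $1,\dots,|S|$. The distinct minimal sets $E_j\cap S$ are intervals $\{a_v+1,\dots,b_v\}$, and they can be listed with both $a_v$ and $b_v$ strictly increasing. Extend $a_v\mapsto b_v$ piecewise linearly to an increasing bijection $g$ of $\mathbb R$ with $g(x)\ge x+1$. Let $F$ map $[0,g(0)]$ increasingly onto $[0,1]$, and extend it by $F(g(x))=F(x)+1$. Taking $F$ linear on that first interval makes it strictly increasing. Then $p_i=F(i)-F(i-1)$ is a positive $1$-pricing.

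In case 3, $E_j$ is the symmetric difference of $A_j$ with the set of positive examples, so the $E_j$ form a delta-matroid. The sets $E_j\cap S$ form one as well, since an exchange with $i'\notin S$ acts on $S$ as an exchange with $i'=i$.

Let $A$ be a minimal member of this last family. Suppose that some member $A'$ has fewer elements, and choose it with $|A\triangle A'|$ smallest. By minimality of $A$, there is $i\in A'\setminus A$. The exchange property gives a member $A'\triangle\{i,i'\}$ that is no larger than $A'$ and closer to $A$, a contradiction. So all minimal members have the same size, and constant prices work. ■

## 8. The Quotient Is Exactly AdaBoost's Worst Case

We now show that the hypotheses of Theorems 7 and 8 cannot be weakened for classes of matrices. Consider three operations.

- *Restriction* deletes the examples outside a cover.
- *Splitting* replaces each example $i$ by $c_i\ge0$ copies, and each mistake set by all of its *lifts*. A lift of $E_j$ consists of exactly one copy of each $i\in E_j$. We require that at least one lift exists.
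- *Disjoint union* places the mistake sets of two matrices on disjoint sets of examples.

A class of matrices is *closed* if it is preserved by these operations. The matrices with at most $k$ mistakes per classifier form a closed class. The next two lemmas are proved in Appendix C.

**Lemma 10** *For each $q$, the matrices with quotient at most $q$ form a closed class. So do the strictly level matrices.*

**Lemma 11** *Suppose that the examples of $\mathbf M_0$ are partitioned into $N$ mistake sets, none of which strictly contains a mistake set. Let $K$ be sufficiently large, and take the disjoint union of $K$ copies of $\mathbf M_0$. For a nonempty open set of initial distributions, AdaBoost never meets a tie between distinct mistake sets, its weights converge to a cycle, and every load converges to $1/(KN)$.*

The cycles in Lemma 11 are those that Rudin et al. (2004, Sections 5 and 6) found for one mistake per classifier, with examples replaced by identically classified groups. The lemma shows that any such partition, however poor, can trap AdaBoost in one of them.

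**Theorem 12** *Let $\mathbf M$ be any matrix.*

1. *The three operations produce from $\mathbf M$ a matrix, with maximum margin $\rho'>0$, on which $1-\mu_t\to q(\mathbf M)(1-\rho')$.*
2. *If $\mathbf M$ is not strictly level, they produce a matrix with positive maximum margin on which AdaBoost's limiting margin vector is not even Pareto optimal. That is, another combined classifier has at least as large a margin on every example, and a larger margin on some example.*

*In both cases this happens, without ties between distinct mistake sets, for a nonempty open set of initial distributions.*

**Proof** Let $S$ be a cover and $J$ the set of classifiers undominated on $S$. Suppose that we have nonnegative integer vectors $\mathbf a\ne\mathbf 0$ and $\mathbf b$, indexed by $J$, such that
$$\sum_{j:\,i\in E_j}b_j\ \le\ c_i:=\sum_{j:\,i\in E_j}a_j\qquad\text{for all }i\in S.\tag{5}$$
Put $N=\sum a_j$ and $N'=\sum b_j$. Restrict $\mathbf M$ to $S$ and split it according to the $c_i$, obtaining $\mathbf M_0$.

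By handing out the copies of each example, we can choose $a_j$ lifts of $E_j\cap S$ for each $j\in J$ so that these $N$ sets partition the examples. None of them strictly contains a mistake set, since such an inclusion would project to a strict inclusion on $S$. In the same way, (5) lets us choose $b_j$ lifts for each $j$ so that these $N'$ sets are disjoint.

On $K$ copies of $\mathbf M_0$, Lemma 11 makes all of AdaBoost's loads converge to $1/(KN)$. The uniform vote of the $KN'$ disjoint sets, on the other hand, has loads at most $1/(KN')$. It remains to choose $\mathbf a$ and $\mathbf b$.

For part 1, take a cover $S$ that requires $q=q(\mathbf M)$. The linear program
$$\min\{q:\ \mathbf p\ge0,\ 1\le\mathbf p(E_j\cap S)\le q\ \text{ for } j\in J\}$$
has as its dual the maximization of $\sum b_j$ over real $\mathbf a,\mathbf b\ge0$ satisfying (5) and $\sum a_j=1$. Clearing denominators in a rational optimum gives $N'=q(\mathbf M)N$. Therefore
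$$\lim\,(1-\mu_t)=\frac2{KN}=q(\mathbf M)\frac2{KN'}\ge q(\mathbf M)(1-\rho').$$
Theorem 7 and Lemma 10 give the reverse inequality.

For part 2 we use Stiemke's (1915) lemma: if $\mathbf A\mathbf x=\mathbf 0$ has no strictly positive solution, then some $\mathbf u$ makes $\mathbf A^T\mathbf u$ nonnegative and nonzero. Take a cover $S$ with no positive $1$-pricing. The equations $\mathbf p(E_j\cap S)-z=0$, for $j\in J$, then have no strictly positive solution $(\mathbf p,z)$. So there is a vector $\mathbf u$, which we may take to be integral, with
$$\sum_{j:\,i\in E_j}u_j\ge0\quad(i\in S),\qquad\sum_ju_j\le0,$$
and with at least one inequality strict.

Let $\mathbf a$ and $\mathbf b$ be the positive and negative parts of $\mathbf u$. Then (5) holds and $N'\ge N$. Also $\mathbf a\neq\mathbf 0$, for otherwise (5) would force $\mathbf b=\mathbf 0$, as $S$ is a cover. If $N'>N$, the competing vote is better on every example. Otherwise (5) is strict for some $i$, and the competing vote gives load zero to a copy of $i$ while being no worse elsewhere. ■

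The open sets in Theorem 12 contain rational points. Repeating each row in proportion to such a point gives the same behavior from uniform weights, because the total weight of a group of identical rows evolves as a single weight.

Theorems 7, 8 and 12 now give the characterization.

**Corollary 13** *Let $\mathcal C$ be a nonempty closed class, and consider all runs on members of $\mathcal C$ with $\rho>0$.*

- *The supremum of $\limsup_t\,(1-\mu_t)/(1-\rho)$ over these runs equals $\sup_{\mathbf M\in\mathcal C}q(\mathbf M)$.*
- *Every run converges to the maximum margin if and only if every member of $\mathcal C$ is level.*
- *Every run converges to the lexicographic maximum if and only if every member of $\mathcal C$ is strictly level.*

By Lemma 10, the level matrices are therefore the largest closed class on which AdaBoost always maximizes the margin.

## 9. Conclusions

AdaBoost always maximizes the margin when its weak classifiers make at most two mistakes, and its worst-case factor with $k$ mistakes is exactly $k/2$. On any closed class, its worst case is determined by the single rule that it avoids classifiers dominated on the heavy examples.

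Our characterization concerns classes, and it does not decide what happens on an individual matrix that is not level. Several other questions remain. Can level matrices be recognized efficiently? For graphs, does the $O(1/t)$ rate hold with a constant polynomial in $m$? How large is the quotient for decision stumps on a given number of features?

## Appendix A. Proof of Lemma 6

Let $D'>0$ bound the increments of the coordinates, and let $\eta$ be the smallest nonzero entry of any $\boldsymbol\pi^S$. Define
$$\beta_1=0,\qquad\beta_{a+1}=\beta_a+\frac{\beta_a+2B}\eta+G+2D'+2B,$$
and
$$\Phi(t)=\max_{S\ne\emptyset}\big(\psi_S(t)+\beta_{|S|}\big).$$
Taking $S$ to be a singleton shows that $\max_iX_{t,i}\le\Phi(t)+B$. It is thus enough to prove that $\Phi$ is nonincreasing.

Let $S$ attain $\Phi(t+1)$. Write $\beta=\beta_{|S|}$ and $x^*=\max_iX_{t+1,i}$. Comparing $S$ with a singleton gives
$$\boldsymbol\pi^S\cdot\mathbf X_{t+1}+B+\beta\ge x^*-B.$$
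Every coordinate is at most $x^*$, so
$$X_{t+1,i}\ge x^*-\frac{\beta+2B}\eta\qquad(i\in S).$$

Suppose that $X_{t+1,i'}>X_{t+1,i}-G-2D'$ for some $i\in S$ and $i'\notin S$. Then every coordinate in $S'=S\cup\{i'\}$ exceeds $x^*-(\beta+2B)/\eta-G-2D'$. By condition 1 and the definition of $\beta_{|S|+1}$,
$$\psi_{S'}(t+1)+\beta_{|S|+1}>x^*+B+\beta\ge\psi_S(t+1)+\beta.$$
This contradicts the choice of $S$.

So $S$ leads all other coordinates by at least $G+2D'$ at time $t+1$, and hence by at least $G$ at time $t$. Condition 2 gives $\Phi(t+1)\le\psi_S(t)+\beta\le\Phi(t)$. ■

## Appendix B. Proof of Theorem 8

Let $P$ be the polytope of attainable load vectors, and let $\boldsymbol\ell^*\in P$ correspond to the lexicographic maximum. Let $\theta_1>\theta_2>\cdots$ be its distinct entries. Put
$$U_0=\emptyset,\qquad U_a=\{i:\ell^*_i\ge\theta_a\},\qquad f^a_i=\max(\ell_i^*,\theta_a).$$
We prove by induction on $a\ge1$ that
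$$L_{t,i}\le f_i^a\Lambda_t+O(1)\ \ (i\in V),\qquad L_{t,i}=\ell_i^*\Lambda_t+O(1)\ \ (i\in U_a).\tag{6}$$

**The upper bound.** Let $U=U_{a-1}$, $W=V\setminus U$, and $\mathbf Y_t=\mathbf L_t-\Lambda_t\mathbf f^a$. By induction, $\mathbf Y_t$ is bounded on $U$. Let $\mathbf X_t$ be its restriction to $W$, where $\mathbf f^a$ has the constant value $\theta_a$. Its increments are bounded by Lemma 1.

For nonempty $S\subseteq W$, let $\mathbf p$ be a positive $1$-pricing of $U\cup S$ if this set is a cover, and let $\mathbf p=\mathbf 1_{U\cup S}$ otherwise. In both cases, a classifier undominated on $U\cup S$ minimizes $\mathbf p(E_j)$ over all $j$; the minimum is $1$ or $0$, respectively. Define
$$\psi_S(t)=\frac{\mathbf p\cdot\mathbf Y_t}{\mathbf p(S)},\qquad\pi_i^S=\frac{p_i}{\mathbf p(S)}\quad(i\in S).$$
Condition 1 of Lemma 6 holds because $\mathbf Y_t$ is bounded on $U$.

For condition 2, the induction hypothesis supplies a constant $C\ge0$ such that $L_{t,u}\ge L_{t,i}-C$ for all $u\in U$ and $i\in W$. Indeed, up to bounded errors, $L_{t,u}$ is at least $\theta_{a-1}\Lambda_t$ and $L_{t,i}$ is at most that value. For $a=1$ take $C=0$.

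Let $G=C+\ln(m/\delta)$. If $S$ leads $W\setminus S$ by $G$, then the entries of $\mathbf L_t$ on $U\cup S$ exceed all the others by at least $\ln(m/\delta)$. By (2) and Lemma 2, $j_t$ is undominated on $U\cup S$. Since $\boldsymbol\ell^*$ is a convex combination of indicators of mistake sets,
$$\mathbf p(E_{j_t})=\min_j\mathbf p(E_j)\le\mathbf p\cdot\boldsymbol\ell^*\le\mathbf p\cdot\mathbf f^a.$$
Thus $\psi_S(t+1)\le\psi_S(t)$, and Lemma 6 gives the first half of (6).

**The equality.** Let $Q=\{\boldsymbol\ell\in P:\boldsymbol\ell\le\mathbf f^a\}$, which contains $\boldsymbol\ell^*$. We claim that every $\boldsymbol\ell\in Q$ agrees with $\boldsymbol\ell^*$ on $U_a$.

If not, the midpoint $\boldsymbol\ell'=(\boldsymbol\ell+\boldsymbol\ell^*)/2$ is at most $\boldsymbol\ell^*$ on $U_a$, with a strict inequality somewhere, and it is below $\theta_a$ off $U_a$. Let $\theta_c$ be the largest value of $\ell_i^*$ at which there is a strict inequality. Then $\boldsymbol\ell'$ and $\boldsymbol\ell^*$ have the same entries above $\theta_c$, and $\boldsymbol\ell'$ has fewer entries equal to $\theta_c$. This contradicts lexicographic optimality and proves the claim.

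Hoffman's (1952) theorem states that, for a fixed feasible system of linear inequalities, the distance from a point to the solution set is at most a constant times its largest violation. The vector $\boldsymbol\ell_t$ lies in $P$ and violates $\boldsymbol\ell\le\mathbf f^a$ by $O(1/\Lambda_t)$. It is therefore within $O(1/\Lambda_t)$ of $Q$. The claim now gives the second half of (6).

**Conclusion.** For the last value of $a$, (6) and (3) give $\boldsymbol\ell_t=\boldsymbol\ell^*+O(1/t)$. Since the weights sum to one, (2) gives $Z_t=\theta_1\Lambda_t+O(1)$, and so
$$\ln d_{t,i}=-(\theta_1-\ell_i^*)\Lambda_t+O(1).$$
The weights on $U_1$ stay bounded away from zero, and the others decay exponentially. For $a=1$, $Q$ is the set of load vectors of maximum margin classifiers. By the claim, and because $\boldsymbol\ell^*\in Q$, the set $U_1$ consists exactly of the examples that have margin $\rho$ under all of them. ■

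## Appendix C. Proofs of Lemmas 10 and 11

**Proof of Lemma 10** We show that each operation preserves the existence of $q$-pricings, and of positive ones.

A cover of a restriction is a cover of the original matrix, with the same undominated classifiers. A cover of a disjoint union consists of a cover of each part. An undominated classifier is undominated within its own part, so the two pricings can be joined.

Let $S'$ be a cover of a split matrix. Let $S$ be the set of original examples all of whose copies lie in $S'$; this includes those with $c_i=0$. Then $S$ is a cover, because a mistake set missing $S$ would have a lift missing $S'$.

Let $E'$ be a lift of $E_j$ that is undominated on $S'$. For $i\in E_j\setminus S$, the copy of $i$ in $E'$ lies outside $S'$, since otherwise changing that copy would shrink $E'\cap S'$. Moreover, $j$ is undominated on $S$. For suppose that $E_{j'}\cap S\subsetneq E_j\cap S$. Lift $E_{j'}$ using the copies in $E'$ for examples in $S$, and copies outside $S'$ for the rest. This lift would dominate $E'$ on $S'$.

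Given a $q$-pricing $\mathbf p$ of $S$, assign price $p_i$ to each copy of $i\in S$, and price $1$ to the other elements of $S'$. Then $E'$ has price $\mathbf p(E_j)\in[1,q]$, and the new pricing is positive if $\mathbf p$ is. ■

**Proof of Lemma 11** Let the partition be $B_1,\dots,B_N$. Take any $K\ge3$ such that $\kappa:=2^{\lfloor K/2\rfloor}$ exceeds every $|B_a|$, and put $R=KN$. The union has $R\ge3$ disjoint mistake sets, so its maximum margin is positive. Interleave the copies by letting the block $C_{(a-1)K+c}$ be $B_a$ in copy $c$, and read block indices modulo $R$.

Choose initial weights whose block totals $w_1,\dots,w_R$ satisfy $w_{v+1}>2w_v$, and in which every example carries more than a fraction $1/\kappa$ of its block. These conditions define a nonempty open set. Continue the sequence by
$$w_{t+R}=w_{t+1}+\dots+w_{t+R-1}.\tag{7}$$
It is strictly increasing and satisfies $w_{t+2}\ge2w_t$, so $w_{t+K}\ge\kappa w_t$.

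As in Theorem 5, we claim that at iteration $t$ the block $C_v$ has unnormalized total $w_v$ for $t\le v<t+R$, and that $C_t$ is the only lightest mistake set. Selecting $C_t$ preserves the proportions within each block and yields (7), so again only the selection needs checking.

Let $E\ne C_t$ be a mistake set, and let $C_v$, with $t\le v<t+K$, be the first listed block in the same copy as $E$. If $E\subseteq C_v$, then $E=C_v$ by hypothesis, so $v>t$ and $E$ has weight $w_v>w_t$. Otherwise $E$ contains an example of a listed block with index at least $t+K$. That example alone weighs more than $w_{t+K}/\kappa\ge w_t$. This proves the claim.

The recurrence (7), of order $R-1\ge2$, has a primitive nonnegative companion matrix. By the Perron–Frobenius theorem, $w_t/\varsigma^t$ has a positive limit for some $\varsigma>1$. Hence $\mathbf d_t$ converges to a cycle whose entries are all positive. By (2), the differences $L_{t,i}-L_{t,i'}$ are bounded. Only the $R$ disjoint blocks are used, so the loads of one example from each block sum to $1$. Every load therefore converges to $1/R$. ■
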